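\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mZ}{\mathbf{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Null}{Null}

\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}

\title{The Exact Minimax Generalization Error for\\ Consistent Linear Systems with Known Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Loizou and Richt\'arik bounded the expected loss of the stochastic heavy ball method on stochastic reformulations of consistent linear systems. We determine how far these bounds can be improved by any method that sees $k$ independent sketches of the labels and may use the Hessian. If the nonzero eigenvalues of the Hessian lie in $[\mu,L]$, the minimax loss at unit initial distance is exactly $\frac12\max_{\mu\le w\le L}w(1-w)^k$, for every $k$. It is attained by one pass of SGD with an explicit time-varying ridge preconditioner. Without spectral assumptions, this improves the known bound by a factor tending to $e$. In that case we also show that no method which sees the matrix only through the sketches, with or without momentum, attains the optimum. For least-squares finite sums in which the method knows the matrix and chooses its $k$ labels, the minimax loss is exactly $1/(8k)$. Finally, we bound the asymptotic constant of the Cesaro average of the heavy ball iterates from both sides.
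\end{abstract}

\section{Introduction}

Let $\mA x=b$ be a consistent linear system with $\mA\in\R^{m\times d}$, and let $\cD$ be a distribution over sketching matrices $\mS$ with $m$ rows. We ask how small the expected loss, or generalization error,
\begin{equation}\label{eq:problem}
f(x):=\Exp_{\mS\sim\cD}[f_\mS(x)],\qquad
f_\mS(x):=\tfrac12\|\mA x-b\|_\mH^2,\qquad
\mH:=\mS(\mS^\top\mA\mA^\top\mS)^\dagger\mS^\top,
\end{equation}
can be made with $k$ samples from $\cD$. Here $\|y\|_\mH^2:=y^\top\mH y$. This reformulation of the system is due to Richt\'arik and Tak\'a\v{c} \cite{RT}.

The matrix $\mZ:=\mA^\top\mH\mA$ is the orthogonal projection onto $\Range(\mA^\top\mS)$. Its mean $\mW:=\Exp[\mZ]$ is the Hessian of $f$. The eigenvalues of $\mW$ lie in $[0,1]$, and we write $\lambda_{\min}^+$ and $\lambda_{\max}$ for the smallest nonzero one and the largest one. Given a starting point $x_0$, let $x_*$ be the minimizer of $f$ nearest to it. Since $\Null(\mW)\subseteq\Null(\mZ)$ almost surely,
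\begin{equation}\label{eq:basic}
f(x)=\tfrac12\|x-x_*\|_\mW^2,\qquad
\nabla f_\mS(x)=\mZ(x-x_*)\ \text{ a.s.},\qquad
x_0-x_*\in\Range(\mW).
\end{equation}
We do not need the exactness assumption of \cite{RT}. By a \emph{Kaczmarz problem} we mean the case where $\mS$ selects row $i$ with probability $\|\mA_{i:}\|^2/\|\mA\|_F^2$, as in \cite{SV}. Then $2f(x)=\|\mA x-b\|^2/\|\mA\|_F^2$.

Loizou and Richt\'arik \cite{LR} analyzed the stochastic heavy ball method (SHB)
\begin{equation}\label{eq:SHB}
x_{t+1}=x_t-\omega\nabla f_{\mS_t}(x_t)+\beta(x_t-x_{t-1}),\qquad x_1=x_0.
\end{equation}
They gave two bounds on the \emph{relative loss} $2\Exp[f(x)]/\|x_0-x_*\|^2$ of the output $x$. For the last iterate, with exactness and small $\beta$, the bound has the form $(1+\delta)\lambda_{\max}q^k$, where $\delta\ge0$ and $q\ge1-\lambda_{\min}^+$. For the Cesaro average, with $\omega+2\beta<2$, it is of order $1/k$, and equals $1/k$ at the best parameters. Both bounds are smallest when $\beta=0$. This leaves open how much could be gained by a better analysis or by a better method.

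\subsection{Contributions}

A \emph{sampling method} with budget $k$ is any measurable, possibly randomized, rule that knows $\mA$, $\cD$ and $x_0$, observes $(\mS_j,\mS_j^\top b)$ for independent $\mS_1,\dots,\mS_k\sim\cD$, and returns a point of $\R^d$. Thus we count sketches of the labels $b$, and not arithmetic operations. A sampling method may use $\mW$, which does not depend on $b$.

Our main result (Theorem~\ref{thm:main}) is that, over problems of all dimensions whose nonzero Hessian eigenvalues lie in $[\mu,L]$, the minimax relative loss of sampling methods is exactly
\[
\max_{\mu\le w\le L}w(1-w)^k .
\]
The lower bound is the elementary one: a direction sampled with probability $w$ may never be seen. What is new is a method that meets it on every problem in the class, although the projections $\mZ$ need not commute. For $[\mu,L]=[0,1]$ the method is
\begin{equation}\label{eq:boxed}
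\boxed{\;x_j=x_{j-1}-\Big[\big(1-\tfrac{j}{2k}\big)\mI+\tfrac{j}{2k}(k+1)\mW\Big]^{-1}\nabla f_{\mS_j}(x_{j-1}),\qquad j=1,\dots,k,\;}
\end{equation}
and its worst-case relative loss is
\[
\rho_k:=\frac{k^k}{(k+1)^{k+1}}<\frac1{ek}.
\]
The same argument gives the exact minimax value of $\Exp[\|\nabla f(x)\|^2]$.

We then locate SHB and two other classes of methods relative to $\rho_k$. Methods that see $\mA$ only through the sketches, which include SHB, miss $\rho_k$ for every $k$ (Theorem~\ref{thm:blind}). The Cesaro average of SHB, with fixed parameters satisfying $\omega+2\beta<2$, is asymptotically at least $4/3$ times worse than $\rho_k$. On the other hand, its asymptotic constant stays bounded as $\omega/(1-\beta)\to2$, where the bound of \cite{LR} blows up (Theorem~\ref{thm:cesaro}). On Kaczmarz problems, methods that choose their rows have minimax relative loss exactly $1/(4k)$ (Theorem~\ref{thm:active}). Table~\ref{tab} collects the constants.

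\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Methods & Constant & Reference\\
\midrule
Best method with chosen rows (Kaczmarz problems) & $1/4$ & Theorem~\ref{thm:active}\\
Best sampling method & $1/e\approx0.368$ & Theorem~\ref{thm:main}\\
Best method seeing $\mA$ only through sketches & at least $0.372$ & Theorem~\ref{thm:blind}\\
Cesaro average of SHB, fixed $\omega,\beta$ with $\omega+2\beta<2$ & at least $0.490$ & Theorem~\ref{thm:cesaro}\\
Cesaro average, $\omega=1$, $\beta=0$ & in $[0.596,\,0.636]$ & Theorem~\ref{thm:cesaro}\\
Earlier bound for the same average & at most $1$ & \cite{RT,LR}\\
\bottomrule
\end{tabular}
\caption{The worst-case relative loss multiplied by $k$, as $k\to\infty$, without spectral assumptions.}
\label{tab}
\end{table}

\subsection{Related Work}

The order $1/k$ for noiseless least squares with bounded features is well known. An upper bound with constant $1$ follows by online-to-batch conversion from Cesa-Bianchi, Long and Warmuth \cite{CLW}. Lower bounds based on unseen coordinates appear in \cite{SST,VF}, and the quantity $\max_w w(1-w)^k$ is familiar from the missing mass problem \cite{BK}. The lower bound in Theorem~\ref{thm:main} is this standard argument. Later work treats last iterates and regularity assumptions \cite{BBG,VPF,Lev}, with bounds that hold up to constant or logarithmic factors. The rate $(1-\lambda_{\min}^+)^k$ for the squared distance is from \cite{SV,GR}. We are not aware of an earlier determination of the minimax loss, or of its leading constant.

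For momentum, the full analysis behind \cite{LR} is in \cite{LRlong}. Kidambi et al.\ \cite{KNJK} gave noiseless regression problems on which SHB improves on SGD by at most a constant factor. Morwani et al.\ \cite{MMNK} proved lower bounds for SHB with Gaussian covariates at every batch size, and Everett and Paquette \cite{EP} derived its second-moment dynamics for sparse Gaussian inputs. These results concern specific algorithms. The energy inequality in our proof of Theorem~\ref{thm:cesaro} is the one used in \cite{LRlong}, following \cite{GFJ}.

Fixed ridge preconditioners for least-squares SGD were studied by Su, Zou and Wu \cite{SZW}. The exact constant here comes from varying the preconditioner, and the norm used in the analysis, along the run. Theorem~\ref{thm:active} uses the volume sampling identity of Deshpande et al.\ \cite{DRVW}. Volume sampling was applied to label-efficient regression in \cite{DW}, and order-optimal randomized approximation from chosen samples was studied in \cite{Krieg}.

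\section{Convergence Results}

This section contains the statements. The proofs are in Section~\ref{sec:proofs}.

\subsection{Known Hessian: exact minimax rate}

We measure the error by $\|x-x_*\|_{\mW^s}^2$. This equals $2f(x)$ for $s=1$ and $\|\nabla f(x)\|^2$ for $s=2$.

\begin{thm}\label{thm:main}
Let $k\ge1$, $0<s\le2$ and $0\le\mu\le L\le1$ with $L>0$. Let $p$ be the point of $[\mu,L]$ nearest to $s/(k+s)$, so that $p^s(1-p)^k=\max_{\mu\le w\le L}w^s(1-w)^k$.
\begin{itemize}
\item[(i)] Assume that the nonzero eigenvalues of $\mW$ lie in $[\mu,L]$. For $j=1,\dots,k$ let
\begin{equation}\label{eq:method}
x_j=x_{j-1}-\mM_j^\dagger\nabla f_{\mS_j}(x_{j-1}),\qquad
\mM_j:=\Big(1-\frac{js}{2k}\Big)\mI+\frac{js}{2k}\cdot\frac{\mW}{p}.
\end{equation}
Then
\[
\Exp\big[\|x_k-x_*\|_{\mW^s}^2\big]\le p^s(1-p)^k\,\|x_0-x_*\|^2 .
\]
\item[(ii)] For every sampling method with budget $k$, there is a problem with $d=1$, $\mW=p$ and $\|x_0-x_*\|=1$ on which its output $x$ satisfies $\Exp[\|x-x_*\|_{\mW^s}^2]\ge p^s(1-p)^k$.
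\end{itemize}
\end{thm}

\begin{rem}
For $s=1$ and $[\mu,L]=[0,1]$, method \eqref{eq:method} is \eqref{eq:boxed} and the minimax value is $\rho_k$. Hence the Cesaro bound of \cite{LR} can be improved by the factor $(1+1/k)^{k+1}\to e$, and by no more. The value is the same over Kaczmarz problems alone. For $s=2$ and $[\mu,L]=[0,1]$, the value is $4k^k/(k+2)^{k+2}\sim4/(ek)^2$.
\end{rem}

\begin{rem}
For $s=1$, $\mu=\lambda_{\min}^+$ and $k+1\ge1/\lambda_{\min}^+$, we obtain
\[
\Exp[f(x_k)]\le\tfrac{\lambda_{\min}^+}{2}\,(1-\lambda_{\min}^+)^k\,\|x_0-x_*\|^2 .
\]
Compared with the linear bound of \cite{LR}, the prefactor $\lambda_{\max}$ becomes $\lambda_{\min}^+$. By (ii), neither this prefactor nor the rate can be improved in the worst case.
\end{rem}

\begin{rem}
The proof of (i) needs only \eqref{eq:basic} and $0\preceq\mZ\preceq\mI$, so it applies to $\mZ=aa^\top$ with $\|a\|\le1$. Consider noiseless linear regression with $\|a\|\le1$, $\|x_*\|\le1$ and $\Exp[aa^\top]$ known. The minimax value of $\Exp[(a^\top x-a^\top x_*)^2]$ after $k$ examples is therefore exactly $\rho_k$, in every dimension.
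\end{rem}

\begin{rem}\label{rem:sat}
The restriction $s\le2$ is necessary. For $s>2$ and $[\mu,L]=[0,1]$, the minimax value is at least $2^{-s-3}k^{-2}$, whereas $\max_w w^s(1-w)^k=O(k^{-s})$.
\end{rem}

\subsection{Unknown Hessian: a strict gap}

Call a method \emph{sample-only} if it is given $x_0$, $\cD$ and the eigenvalues of $\mW$, but otherwise sees the problem only through $(\mS_j,\mS_j^\top\mA,\mS_j^\top b)$ for $j=1,\dots,k$. This class contains SHB with any stepsizes, momentum parameters and averaging weights computed from these data. It also contains ridge regression and minimum-norm interpolation on the observed equations.

\begin{thm}\label{thm:blind}
For every $k\ge1$ and every sample-only method with budget $k$, there is a Kaczmarz problem with $m=d=3$ on which its relative loss is at least $1.012\,\rho_k$.
\end{thm}

\begin{rem}
Consequently, no choice of momentum can replace the preconditioner in \eqref{eq:boxed}, even asymptotically. We have not optimized the factor $1.012$, and we do not determine the minimax value for sample-only methods.
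\end{rem}

\subsection{Cesaro average: two-sided bounds on the constant}

Let $\hat x_k=\frac1k\sum_{t=1}^kx_t$ be the average of the iterates \eqref{eq:SHB}, and put
\[
\gamma:=\frac{\omega}{1-\beta},\qquad
R^2:=\|x_0-x_*\|^2+\frac{2\omega\beta}{(1-\beta)^2}f(x_0),\qquad
C_k:=\sup\frac{2k\,\Exp[f(\hat x_k)]}{R^2}.
\]
The supremum is over all problems \eqref{eq:problem} and all $x_0$ with $f(x_0)>0$. In this notation, \cite[Theorem~2]{LR} states that $C_k\le1/(\gamma(2-\gamma))$ whenever $\gamma<2$, that is, whenever $\omega+2\beta<2$.

\begin{thm}\label{thm:cesaro}
Fix $0\le\beta<1$ and $\omega>0$ with $\omega+2\beta<2$. Then
\[
\frac4{3e}\le c_-(\gamma)\le\liminf_{k\to\infty}C_k\le\limsup_{k\to\infty}C_k\le c_+(\gamma)\le\frac2\gamma,
\]
where
\[
c_-(\gamma):=\sup_{\tau>0}\frac2\gamma\int_0^1e^{-(2-\gamma)\tau v}\big(1-e^{-\tau(1-v)}\big)\,dv,\qquad
c_+(\gamma):=\sup_{\tau>0}\frac{2(1-e^{-\tau})}{\gamma\,(1+(2-\gamma)\tau)}.
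\]
\end{thm}

\begin{rem}
Taking $\tau=1.8$ gives $c_-(1)>0.596$. Also $c_+(1)=2/(2+\tau_0)<0.636$, where $\tau_0>0$ solves $e^{\tau_0}=2+\tau_0$. As $\gamma\to2$, both $c_-(\gamma)$ and $c_+(\gamma)$ tend to $1$, while $1/(\gamma(2-\gamma))$ tends to infinity. For the stepsize $\omega=1$ used in the experiments of \cite{LR}, this is the limit $\beta\to1/2$.
\end{rem}

\subsection{Finite sums: exact minimax rate with chosen rows}

The analysis in \cite{LR} addresses the expected loss rather than a finite sum. A Kaczmarz problem can be viewed either way, and we can measure the difference. An \emph{active method} with budget $k$ knows $\mA$ and $x_0$ and reads at most $k$ entries of $b$, which it may choose randomly and adaptively.

\begin{thm}\label{thm:active}
For every $k\ge1$, the infimum over active methods with budget $k$ of the worst relative loss over all Kaczmarz problems equals $1/(4k)$. The infimum is unchanged if the rows are chosen nonadaptively and the output is affine in the entries read.
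\end{thm}

\begin{rem}
In this model, independent sampling costs exactly the factor $4k\rho_k=4(1+1/k)^{-k-1}$ in worst-case loss. This factor equals $1$ at $k=1$ and increases to $4/e$.
\end{rem}

\section{Proofs}\label{sec:proofs}

We write $r_j:=x_j-x_*$, and $\mZ_j$ for the projection defined by $\mS_j$.

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Upper bound.}
The space $\Range(\mW)$ contains $r_0$ and, almost surely, the range of each $\mZ_j$. Each $\mM_j$ maps this space bijectively onto itself. We may therefore restrict all matrices to it, so that every eigenvalue of $\mW$ lies in $[\mu,L]$. Put $\mM_0:=\mI$.

By \eqref{eq:basic} and \eqref{eq:method}, we have $\mM_jr_j=(\mM_j-\mZ_j)r_{j-1}$. Since $\mM_j$ commutes with $\mW$ and $\Exp[\mZ_j^2]\preceq\mW$,
\begin{equation}\label{eq:onestep}
\Exp\big[\|\mM_jr_j\|^2\mid r_{j-1}\big]\le r_{j-1}^\top\big(\mM_j^2-2\mM_j\mW+\mW\big)r_{j-1}.
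\end{equation}
We claim that
\begin{equation}\label{eq:key}
\mM_j^2-2\mM_j\mW+\mW\preceq(1-p)\,\mM_{j-1}^2 .
\end{equation}
Both sides are polynomials in $\mW$, so it suffices to compare them at an eigenvalue $w\in[\mu,L]$. Write
\[
w=p(1+\varepsilon),\qquad h:=\frac{s}{2k},\qquad \theta:=jh\in(0,1].
\]
The corresponding eigenvalues of $\mM_j$ and $\mM_{j-1}$ are $u:=1+\theta\varepsilon\ge0$ and $u-h\varepsilon$. We have
\[
(1+\varepsilon)(2u-1)-u^2=\varepsilon(2u-1)-(u-1)^2=u\varepsilon+\theta(1-\theta)\varepsilon^2,
\]
and therefore
\[
(1-p)(u-h\varepsilon)^2-(u^2-2uw+w)
=p\,\theta(1-\theta)\varepsilon^2+(1-p)h^2\varepsilon^2+\big(p-2(1-p)h\big)u\varepsilon .
\]
The first two terms on the right are nonnegative. The third equals
\[
\frac{(k+s)\,u}{kp}\Big(p-\frac{s}{k+s}\Big)(w-p),
\]
which is nonnegative because $p$ is the point of $[\mu,L]$ nearest to $s/(k+s)$. This proves \eqref{eq:key}.

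Applying \eqref{eq:onestep} and \eqref{eq:key} for $j=k,\dots,1$ gives
\[
\Exp[\|\mM_kr_k\|^2]\le(1-p)^k\|r_0\|^2 .
\]
As $s\le2$, the weighted AM--GM inequality gives $(w/p)^{s/2}\le1-\frac s2+\frac s2\cdot\frac wp$. Hence $\mW^s\preceq p^s\mM_k^2$, and (i) follows.

\paragraph{Lower bound.}
Take $\mA=1$, $x_0=0$ and $b=\pm1$ with equal probability. Let $\mS=1$ with probability $p$ and $\mS=0$ otherwise. Then $\mW=p$ and $x_*=b$. With probability $(1-p)^k$ all sketches vanish. On this event the output $x$ is independent of $b$, and
\[
\tfrac12(x-1)^2+\tfrac12(x+1)^2\ge1 .
\]
The error averaged over $b$ is thus at least $p^s(1-p)^k$, so one of the two signs proves (ii). For $p<1$, the same argument applies to the first coordinate of the Kaczmarz problem with $\mA=\mathrm{diag}(\sqrt p,\sqrt{1-p})$ and $b=(\pm\sqrt p,0)$. \qed

\paragraph{Proof of Remark~\ref{rem:sat}.}
Let $n=2k$ and $v=(1,\dots,1)^\top/\sqrt n$. Consider the Kaczmarz problem with
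\[
\mA=\big(\tfrac12vv^\top+\tfrac1{2n}\mI\big)^{1/2}\in\R^{n\times n},
\]
$x_0=0$ and $b$ uniform on $\{\pm1\}^n$. Then $\|\mA\|_F=1$, $\mW=\mA^2$ and $\|x_*\|^2\le2n\|b\|^2=8k^2$. The vector $v$ is an eigenvector of $\mW$ with eigenvalue at least $1/2$, so
\[
\|x-x_*\|_{\mW^s}^2=\|\mA x-b\|_{\mW^{s-1}}^2\ge2^{1-s}\big(v^\top\mA x-v^\top b\big)^2 .
\]
At least $k$ entries of $b$ are unseen. Given the observations, $v^\top b$ therefore has variance at least $k/n=1/2$. The expected error is at least $2^{-s}$, and dividing by $8k^2$ gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:blind}}

Let $p=1/(k+1)$ and $c=-1/10$. Choose $a_1$ uniformly on the unit circle of $\R^2\times\{0\}$. Obtain $a_2$ by rotating $a_1$ in this plane through the angle $\pm\arccos c$, with a fair random sign. The law of $(a_1,a_2)$ is invariant under swapping the two vectors, and $\Exp[a_2\mid a_1]=ca_1$.

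Let $\mA$ have rows $\sqrt p\,a_1^\top$, $\sqrt p\,a_2^\top$ and $(0,0,\sqrt{1-2p})$. Let $x_0=0$ and $b=\xi(\sqrt p,\sqrt p,0)^\top$, where $\xi$ is another independent fair sign. In every realization:
\begin{itemize}
\item the rows are sampled with probabilities $p$, $p$ and $1-2p$;
\item the eigenvalues of $\mW$ are $p(1+c)$, $p(1-c)$ and $1-2p$;
\item $\|x_*\|^2=2/(1+c)$ and $2f(x)\ge p(a_1^\top x-\xi)^2+p(a_2^\top x-\xi)^2$.
\end{itemize}
In particular, $\cD$ and the eigenvalues reveal nothing about $(a_1,a_2,\xi)$. Put $P_1=(1-p)^k$ and $P_2=(1-2p)^k$.

With probability $P_2$, neither of the first two rows is sampled. The output $x$ is then independent of $(a_1,a_2,\xi)$, and the conditional mean of $2f(x)$ is at least $2p$.

With probability $P_1-P_2$, the first row is sampled and the second is not. Condition on the observations and on $x$, and let $\eta=\xi\,a_1^\top x$. The conditional mean of $a_2$ is still $ca_1$. By Jensen's inequality, the conditional mean of $2f(x)$ is at least
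\[
p\big[(1-\eta)^2+(1-c\eta)^2\big]\ge p\Big(1-\frac{2c}{1+c^2}\Big),
\]
where we minimized over $\eta$. The same holds with the two rows exchanged.

Adding the three contributions and dividing by $\|x_*\|^2$, we find that the average relative loss is at least
\[
p(1+c)\Big[P_2+(P_1-P_2)\Big(1-\frac{2c}{1+c^2}\Big)\Big]
=pP_1\cdot\frac9{10}\Big[1+\frac{20}{101}\Big(1-\frac{P_2}{P_1}\Big)\Big].
\]
Here $pP_1=\rho_k$ and $P_2/P_1=(1-1/k)^k\le1/e$. Since $\frac9{10}[1+\frac{20}{101}(1-1/e)]>1.012$, some realization of the problem has the stated loss. \qed

\subsection{Proof of Theorem~\ref{thm:cesaro}}

By scaling, assume $R=1$. In the first four steps, the terms $O(\cdot)$ and $o(\cdot)$ depend only on $\omega$ and $\beta$, and are uniform over problems. Put
\[
\alpha:=\frac{\beta}{1-\beta},\qquad d_t:=r_t-r_{t-1},\qquad y_t:=r_t+\alpha d_t,\qquad g_t:=\Exp[\|r_t\|_\mW^2].
\]
Then $d_1=0$ and $R^2=\|r_0\|^2+\gamma\alpha g_0$. The recursion \eqref{eq:SHB} gives
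\begin{equation}\label{eq:yd}
y_{t+1}=y_t-\gamma\mZ_tr_t,\qquad d_{t+1}=\beta d_t-(1-\beta)\gamma\mZ_tr_t .
\end{equation}

\paragraph{Step 1: energy bounds.}
The first identity in \eqref{eq:yd} yields
\begin{equation}\label{eq:energy}
\Exp[\|y_{t+1}\|^2]=\Exp[\|y_t\|^2]-\gamma(2-\gamma)g_t-2\gamma\alpha\,\Exp[d_t^\top\mW r_t].
\end{equation}
By convexity, $2\Exp[d_t^\top\mW r_t]\ge g_t-g_{t-1}$. Summing, we get
\begin{equation}\label{eq:sum}
\Exp[\|y_t\|^2]+\gamma(2-\gamma)\sum_{i=1}^{t-1}g_i\le1\qquad(t\ge1).
\end{equation}
The second identity gives $\Exp[\|d_{t+1}\|^2]\le\beta\,\Exp[\|d_t\|^2]+(1-\beta)\gamma^2g_t$. Hence $\sum_t\Exp[\|d_t\|^2]\le\gamma^2\sum_tg_t=O(1)$, and $\Exp[\|r_t\|^2]=O(1)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:small}
\sum_{t=1}^k\Exp\big[\|d_t\|\,\|r_t\|\big]=O(\sqrt k),\qquad
\sum_{t=1}^k\Big|\Exp[\|r_t\|^2]-\Exp[\|y_t\|^2]\Big|=O(\sqrt k).
\end{equation}

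\paragraph{Step 2: conditional means.}
Let $\Exp_t$ denote expectation given $\mS_1,\dots,\mS_{t-1}$. Then $\Exp_t[y_{t+n}]=\phi_n(\mW)r_t+\psi_n(\mW)d_t$, where
\[
\big(\phi_n(w),\psi_n(w)\big)=(1,\alpha)\,\mT(w)^n,\qquad
\mT(w)=\begin{pmatrix}1-\omega w&\beta\\-\omega w&\beta\end{pmatrix}.
\]
We claim that $\phi_n$ and $\psi_n$ are uniformly bounded on $[0,1]$, and that
\begin{equation}\label{eq:phi}
\sup_{0\le w\le1}\big|\phi_n(w)-e^{-\gamma(n-1)w}\big|\to0\qquad(n\to\infty).
\end{equation}
The characteristic polynomial of $\mT(w)$ is $z^2-(1+\beta-\omega w)z+\beta$. For $0<w\le1$ we have $0<\omega w<2(1+\beta)$, so both roots lie in the open unit disc. Thus $\mT(w)^n\to0$ uniformly on $[w_0,1]$, for each $w_0>0$.

Near $w=0$ the roots are simple, and equal $z_1=1-\gamma w+O(w^2)$ and $z_2=\beta+O(w)$. The spectral projections are analytic there, and $(1,\alpha)\mT(0)=(1,\alpha)$. Hence $(\phi_n,\psi_n)=z_1^n(1,\alpha)+O(w)$, uniformly in $n$. For small $w$ we also have
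\[
|z_1^n-e^{-\gamma nw}|=O\big(nw^2e^{-\gamma nw/2}\big)=O(w).
\]
This proves boundedness, and shows that the upper limit in \eqref{eq:phi} is $O(w_0)$ for every small $w_0>0$. The claim follows.

\paragraph{Step 3: a formula for the loss.}
By \eqref{eq:yd}, $\gamma\mW\sum_{i=t}^k\Exp_t[r_i]=y_t-\Exp_t[y_{k+1}]$. Expanding the square,
\[
2k^2\,\Exp[f(\hat x_k)]=\Exp\Big[\Big\|\sum_{t=1}^kr_t\Big\|_\mW^2\Big]
=\frac2\gamma\sum_{t=1}^k\Exp\big[r_t^\top(y_t-\Exp_t[y_{k+1}])\big]-\sum_{t=1}^kg_t .
\]
Insert the formula from Step 2 with $n=k+1-t$. The terms containing $d_t$ sum to $O(\sqrt k)$ by \eqref{eq:small}, and the last sum is $O(1)$. Using \eqref{eq:phi}, we obtain
\begin{equation}\label{eq:loss}
2k\,\Exp[f(\hat x_k)]=\frac2{\gamma k}\sum_{t=1}^k\Exp\Big[r_t^\top\big(\mI-e^{-\gamma(k-t)\mW}\big)r_t\Big]+o(1).
\end{equation}

\paragraph{Step 4: upper bound.}
By the definition of $c_+$, we have $\frac2\gamma(1-e^{-\tau})\le c_+(\gamma)(1+(2-\gamma)\tau)$ for all $\tau\ge0$. Apply this to the eigenvalues of $\gamma(k-t)\mW$ in \eqref{eq:loss}, and use \eqref{eq:small}:
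\[
2k\,\Exp[f(\hat x_k)]\le\frac{c_+(\gamma)}k\sum_{t=1}^k\Big(\Exp[\|y_t\|^2]+\gamma(2-\gamma)(k-t)g_t\Big)+o(1).
\]
This sum equals the sum of the left sides of \eqref{eq:sum} over $t=1,\dots,k$, so it is at most $k$. Hence $\limsup_k C_k\le c_+(\gamma)$. The bound $c_+(\gamma)\le2/\gamma$ is immediate.

\paragraph{Step 5: lower bound.}
Fix $\tau>0$. Use the one-dimensional problem from the proof of Theorem~\ref{thm:main}(ii) with $p=\tau/(\gamma k)$, scaled so that $R=1$. Then $r_0^2=1+o(1)$ and $g_t=p\,\Exp[r_t^2]$. By \eqref{eq:energy} and \eqref{eq:small},
\[
\Exp[y_{t+1}^2]=\big(1-(2-\gamma)\tau/k\big)\Exp[y_t^2]+\epsilon_t,\qquad
\sum_{t=1}^k|\epsilon_t|=O(p\sqrt k)=o(1).
\]
Thus $\Exp[y_t^2]=e^{-(2-\gamma)\tau t/k}+o(1)$, uniformly in $t\le k$. By \eqref{eq:small} we may replace $r_t$ by $y_t$ in \eqref{eq:loss}. The resulting Riemann sum converges to the expression defining $c_-(\gamma)$, evaluated at $\tau$. Taking the supremum over $\tau$ gives $\liminf_k C_k\ge c_-(\gamma)$.

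Finally, $1-e^{-\tau(1-v)}=\tau\int_0^{1-v}e^{-\tau u}\,du$. The same expression is therefore $\tau/\gamma$ times the mean of $e^{-\tau(u+(2-\gamma)v)}$ over the triangle $\{u,v\ge0,\ u+v\le1\}$. By Jensen's inequality it is at least $(\tau/\gamma)e^{-\tau(3-\gamma)/3}$. Choosing $\tau=3/(3-\gamma)$ gives
\[
c_-(\gamma)\ge\frac3{e\,\gamma(3-\gamma)}\ge\frac4{3e}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:active}}

\paragraph{Lower bound.}
Take $\mA=\mI_{2k}$, $x_0=0$ and $b$ uniform on $\{\pm1\}^{2k}$. Given everything the method has read, at least $k$ entries of $b$ remain independent fair signs. Hence $\Exp[\|x-b\|^2]\ge k$. Since $\|\mA\|_F^2=\|x_*\|^2=2k$, the average relative loss is at least $1/(4k)$.

\paragraph{Upper bound.}
Fix $\mA$. After a translation and a scaling, assume $x_0=0$ and $\|\mA\|_F=1$. For a set $J$ of at most $k$ rows and a matrix $\mG$, the output $x=\mG b_J$ satisfies $2f(x)=x_*^\top\mQ x_*$, where
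\[
\mQ=(\mI-\mG\mA_{J:})^\top\mA^\top\mA\,(\mI-\mG\mA_{J:}).
\]
Let $\mathcal K$ be the convex hull of these matrices. Each element of $\mathcal K$ gives the expected loss of a method that draws $(J,\mG)$ at random. It suffices to show that $\inf_{\mQ\in\mathcal K}\lambda_{\max}(\mQ)\le1/(4k)$.

For a bilinear function on the product of a convex set and a compact convex set in finite dimensions, the infimum and the maximum can be exchanged \cite{Sion}. Therefore
\[
\inf_{\mQ\in\mathcal K}\lambda_{\max}(\mQ)=\max_{\Sigma\succeq0,\ \tr\Sigma=1}\ \inf_{\mQ\in\mathcal K}\tr(\mQ\Sigma).
\]
Fix such a $\Sigma$ and let $\mV=\mA\Sigma^{1/2}$. Its nonzero singular values $\sigma_i$ satisfy
\[
\sum_i\sigma_i\le\|\mA\|_F\,\|\Sigma^{1/2}\|_F=1 .
\]
With the choice $\mG=\Sigma^{1/2}(\mV_{J:})^\dagger$ we get
\[
\tr(\mQ\Sigma)=\big\|\mV\big(\mI-(\mV_{J:})^\dagger\mV_{J:}\big)\big\|_F^2=:\Delta_J .
\]
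This is the sum of the squared distances from the rows of $\mV$ to the span of the rows indexed by $J$. If $\mV$ has rank at most $k$, then some $\Delta_J$ is zero. Assume that the rank is larger.

Write $\sigma_U=\prod_{i\in U}\sigma_i$ and $E_n=\sum_{|U|=n}\sigma_U^2$. Then $E_n$ is also the sum of the principal $n\times n$ minors of $\mV\mV^\top$. Adding a row multiplies a Gram determinant by the squared distance from that row to the previous span. This gives the volume sampling identity \cite{DRVW}
\[
\sum_{|J|=k}\det\big(\mV_{J:}\mV_{J:}^\top\big)\,\Delta_J=(k+1)E_{k+1}.
\]
Hence $\min_J\Delta_J\le(k+1)E_{k+1}/E_k$. To bound this ratio, use $(a+a')^2\ge4aa'$ and group the terms by $U'=U\cup\{j\}$:
\begin{align*}
E_k&\ge\sum_{|U|=k}\sigma_U^2\Big(\sum_{i\in U}\sigma_i+\sum_{j\notin U}\sigma_j\Big)^2
\ge4\sum_{|U|=k}\sigma_U^2\sum_{i\in U,\ j\notin U}\sigma_i\sigma_j\\
&=4\sum_{|U'|=k+1}\sigma_{U'}^2\sum_{i,j\in U',\ i\ne j}\frac{\sigma_i}{\sigma_j}
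\ \ge\ 4k(k+1)E_{k+1}.
\end{align*}
The last step uses $\sigma_i/\sigma_j+\sigma_j/\sigma_i\ge2$. Thus $\min_J\Delta_J\le1/(4k)$ for every $\Sigma$, as required. \qed

\end{document}
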